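\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\AUK}{\mathrm{AUK}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vP}{\varPi}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Slepian inequality for Kendall plots,\\ and the AUK-based index of a Gaussian vector}
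\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove a comparison theorem for the Kendall functions of Gaussian copulas in every dimension $d\ge2$. Let $\Sigma_0$ be a nonsingular correlation matrix whose inverse has no positive off-diagonal entry. Then every other correlation matrix that is entrywise at least $\Sigma_0$ has a strictly smaller Kendall function on $(0,1)$. Without a condition on $\Sigma_0$ this is false, already for $d=3$. The theorem implies that the Kendall plot of a Gaussian vector with nonnegative correlations never crosses the diagonal, a property that association alone does not guarantee. We also prove, for all sufficiently large $d$, the conjecture of Afendras, Markatou and Vexler that their AUK-based index increases with the common correlation of an equicorrelated normal vector. At any fixed common correlation in $(0,1)$, the index is asymptotic to $(4\pi d)^{-1/2}\ln d$ as $d\to\infty$.
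\end{abstract}

\section{Introduction and Literature Review}
\label{sec.intr}

A summary of joint dependence is useful only if one knows which way it moves when the dependence becomes stronger. The usual benchmark is the normal distribution, where stronger positive dependence means larger correlations. This paper studies how the Kendall function of a $d$-dimensional normal vector responds when its correlations increase.

The Kendall function of $X\sim F$ is the distribution function of $F(X)$. It is used for inference on copulas \citep{GR1993,BGGR1996}, for the Kendall plot \citep{GB2003} and for multivariate return periods \citep{SDD2011}. \citet{VAM2019} summarized the plot by the area under the Kendall curve (AUK). \citet*{AMV2020} built on it an index and a test of the joint dependence of $d$ variables, and standardized the index against equicorrelated normal vectors.

That work leaves three questions about the normal model. Its axiomatic results are stated under the condition that some of the Kendall plots do not cross the diagonal, and it does not determine which normal vectors qualify. It argues that the obvious multivariate versions of R\'enyi's axiom on monotonicity in the correlation are untenable. Finally, its standardization requires the index to increase with the common correlation, and this is left as a conjecture.

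The pointwise order of Kendall functions was studied, for two variables, by \citet{CFG1997} and \citet{NQRU2003}. \citet{FS2024} arrived at it in $d$ dimensions through Pareto records, and raised the question whether association implies positive dependence in this order. The standard way to establish the order is a monotone coupling \citep[cf.][]{Schriever1987}. The inequality of \citet{Slepian1962} orders the distribution functions of two normal vectors, and hence the means of $F(X)$. It does not order the laws of $F(X)$, in which the function and its random argument change together. The closest earlier result that we know is Theorem~4 of \citet{Royen2015}. Under essentially our hypothesis on the two correlation matrices, it compares the probabilities of centred rectangles.

We obtain two results. The main one is a Slepian inequality for the whole Kendall function. It holds in every dimension, provided that the smaller of the two correlation matrices is that of a multivariate totally positive (MTP$_2$) density; nothing more is asked of the larger one. It settles the non-crossing condition for all normal vectors with nonnegative correlations, and it gives a multivariate form of R\'enyi's axiom that the area of a single Kendall plot obeys. The proof uses the interpolation of \citet{Plackett1954} and the argument by which \citet{Royen2014} proved the Gaussian correlation inequality. The new steps are a formula for the derivative of the law of $F(X)$ that is linear in the Hessian of $\ln F$, and a matrix inequality that fixes its sign.

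The second result proves the conjecture of \citet{AMV2020} in all sufficiently large dimensions. The threshold is not explicit, and the finitely many dimensions below it are not covered.

Section~\ref{sec.motiv} fixes the notation and formulates the axiom. Section~\ref{sec.bivariate} reviews the bivariate case, and Section~\ref{sec.extension} contains the comparison theorem. Section~\ref{sec.axioms} draws its consequences, Section~\ref{sec.index} treats the conjecture, and Section~\ref{sec.Discussion} lists what remains open. The proofs are collected in the appendices.

\section{Motivation, Notation and the Gaussian Axiom}
\label{sec.motiv}

Throughout, $d\ge2$. Inequalities between vectors or matrices are entrywise, and $\preceq$ is the positive semidefinite order. For $J,J'\subset\{1,\dots,d\}$, $A[J,J']$ is the corresponding submatrix of $A$ and $A[J]\doteq A[J,J]$; subvectors are written in the same way. The standard normal density and distribution function (cdf) are $\phi$ and $\Phi$.

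Let $X\sim\CN_d(0,\Sigma)$ have cdf $F_\Sigma$, and set
\[
T_\Sigma\doteq F_\Sigma(X),\qquad K_\Sigma(t)\doteq\Pr(T_\Sigma\le t).
\]
These depend only on the copula, so our results apply to any vector with continuous marginals and a Gaussian copula. Under independence, $T_\Sigma$ is distributed as the product $\vP$ of $d$ independent uniform variables, whose cdf is $K_\vP(t)=t\sum_{j<d}(-\ln t)^j/j!$. The Kendall plot is the curve $(K_\Sigma(t),K_\vP(t))$, and
\[
\AUK(\Sigma)\doteq\int_0^1K_\Sigma(t)\ud K_\vP(t)=\E\{1-K_\vP(T_\Sigma)\}.
\]
For $s\in\{-1,1\}^d$, let $\AUK_s$ be this area for the reflected vector $\diag(s)X$. The index of \citet{AMV2020} is
\begin{equation}\label{eq.I}
I\doteq c_d\Big\{\sum_s(\AUK_s-1/2)^2\Big\}^{1/2},\qquad
c_d=\big(2^{d-2}-2^{1-d}+2^{1-2d}\big)^{-1/2}.
\end{equation}
They discuss its axioms in the class $\mathcal X_2^d$ of vectors for which at least two reflections have Kendall function at most $K_\vP$.

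Define
\[
\CM^d\doteq\{\Sigma\colon \Sigma\text{ is a nonsingular correlation matrix and }(\Sigma^{-1})_{ij}\le0\text{ for }i\ne j\}.
\]
These are the correlation matrices of the MTP$_2$ normal densities \citep{KR1983}. The class contains the identity matrix $\Id$, the equicorrelation matrices $\Sigma_d(\rho)$ with $0\le\rho<1$, and the nonsingular correlation matrices of Markov chains and one-factor models with nonnegative correlations.

In the form given by \citet{SW1981}, R\'enyi's axiom asks that a measure of dependence $\delta$ be strictly increasing in $|\rho|$ on bivariate normal laws. We consider the following version.
\begin{itemize}
\item[$A_7^*$:] If $\Sigma_0\in\CM^d$ and $\Sigma_1\ne\Sigma_0$ is a correlation matrix with $\Sigma_1\ge\Sigma_0$, then $\delta$ is strictly larger at $\CN_d(0,\Sigma_1)$ than at $\CN_d(0,\Sigma_0)$.
\end{itemize}
For $d=2$ and a reflection-invariant $\delta$, this is the original axiom. It never requires equal values at $\rho_{ij}$ and $-\rho_{ij}$, so the objections in Remark~2.1 of \citet{AMV2020} do not apply to it.

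\section{The bivariate case}
\label{sec.bivariate}

Let $X'$ be an independent copy of $X$, so that $F(X)=\Pr(X'\le X\mid X)$. If $A\ge0$, then $X'\le X$ implies $AX'\le AX$. Hence
\begin{equation}\label{eq.coupling}
F_{AX}(AX)\ge F_X(X).
\end{equation}
If $(X_1,X_2)$ has correlation $\rho\in(-1,1)$, the correlation of $(X_1+aX_2,X_2+aX_1)$ runs from $\rho$ to $1$ as $a$ runs from $0$ to $1$. Therefore $K_{\Sigma_2(\rho)}(t)$ is nonincreasing in $\rho$.

To compare $\Sigma$ with independence by \eqref{eq.coupling}, one needs $\Sigma=AA^T$ with $A\ge0$. For every $d\ge5$ there are nonnegative correlation matrices without such a factorization \citep{BS2003}. \citet{Pitt1982} proved that the corresponding normal vectors are nevertheless associated. The next example shows that association is not enough for our purpose.

\begin{example}\label{exm.assoc}
Let $X_1\sim U(0,1)$. Put $X_2=1-X_1$ if $1/4\le X_1\le3/4$, and $X_2=X_1$ otherwise. The support has a bottom, a middle and a top segment, of masses $1/4$, $1/2$ and $1/4$.

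Association means that any two lower sets $A$ and $B$ are nonnegatively correlated. Their traces on the support are nested, unless both contain the bottom segment and miss the top one. In that case $\Pr(A\cap B)\ge1/4$ and $\Pr(A^c\cap B^c)\ge1/4$, while one of $\Pr(A)\Pr(B)$ and $\Pr(A^c)\Pr(B^c)$ is at most $1/4$. Thus $(X_1,X_2)$ is associated.

On the other hand, $F(X)=1/4$ on the middle segment, so $K(1/4)=3/4>(1+\ln4)/4=K_\vP(1/4)$. As the law is symmetric about $(1/2,1/2)$, this answers in the negative the question on association in \citet[Sec.~4.3]{FS2024}.
\end{example}

\section{The comparison theorem in higher dimensions}
\label{sec.extension}

For $d\ge3$, raising a correlation can raise the Kendall function, even when all correlations are positive.

\begin{example}\label{exm.fail}
Let $d=3$, and let $\Sigma(r)$ have $\rho_{12}=r$ and $\rho_{13}=\rho_{23}=2^{-1/2}$. Its determinant is $r(1-r)$. For $r=0$ we have $X_3=(X_1+X_2)/\sqrt2$, so $F(X)=\Phi(X_1)\Phi(X_2)$ and $K_{\Sigma(0)}(t)=t-t\ln t$. In Appendix~\ref{app:proofs} we check that every nonsingular $3\times3$ correlation matrix satisfies
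\begin{equation}\label{eq.tail}
\liminf_{t\downarrow0}K_\Sigma(t)/(t\ln^2t)>0.
\end{equation}
Hence $K_{\Sigma(1/2)}(t)>K_{\Sigma(0)}(t)$ for some $t$. By continuity, $K_{\Sigma(1/2)}(t)>K_{\Sigma(r)}(t)$ for all small $r>0$.
\end{example}

In this example the larger matrix $\Sigma(1/2)$ belongs to $\CM^3$. Our main result says that the comparison is valid whenever the smaller one does.

\begin{theorem}\label{thm.main}
Let $\Sigma_0\in\CM^d$, and let $\Sigma_1\ne\Sigma_0$ be a correlation matrix, possibly singular, with $\Sigma_1\ge\Sigma_0$. Put $\Sigma_\theta\doteq(1-\theta)\Sigma_0+\theta\Sigma_1$. Then, for every $t\in(0,1)$, the function $\theta\mapsto K_{\Sigma_\theta}(t)$ is strictly decreasing on $[0,1]$. In particular,
\[
K_{\Sigma_1}(t)<K_{\Sigma_0}(t),\qquad 0<t<1.
\]
\end{theorem}

The theorem rests on two propositions. For a positive definite $\Sigma$, write
\[
\ell\doteq\ln F_\Sigma,\qquad \lambda\doteq\nabla\ell,\qquad H\doteq-\nabla^2\ell,\qquad p\doteq\lambda/(\lambda^T\Sigma\lambda)^{1/2}.
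\]
All components of $p(x)$ are positive. For a symmetric matrix $D$ and a vector $p$ with $p^T\Sigma p=1$, define
\begin{equation}\label{eq.B}
B(p)\doteq(p^TDp)(\Sigma-\Sigma pp^T\Sigma)-D+\tfrac12(\Sigma pp^TD+Dpp^T\Sigma).
\end{equation}

\begin{proposition}\label{prop.derivative}
Let $\Sigma$ be positive definite, $D$ symmetric and $X\sim\CN_d(0,\Sigma)$. Let $g$ be smooth, with $g'$ compactly supported in $(-\infty,0)$. Then, with $\ell$, $p$ and $H$ evaluated at $X$,
\[
\frac{\mathrm d}{\mathrm d\varepsilon}\,\E\,g(\ln T_{\Sigma+\varepsilon D})\Big|_{\varepsilon=0}
=\E\big[g'(\ell)\tr\{B(p)H\}\big].
\]
\end{proposition}

Direct differentiation produces a term in $g''$, which has no sign when $g$ approximates an indicator. The proposition removes that term and leaves an expression linear in $H$. By Royen's argument (Lemma~\ref{lem.Royen}), such an expression is positive as soon as it is positive with $H$ replaced by the inverse of each principal submatrix of $\Sigma$. This is where the hypothesis on $\Sigma_0$ enters.

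\begin{proposition}\label{prop.matrix}
Let $\Sigma_0\in\CM^d$. Let $D\ge0$ be a nonzero symmetric matrix with zero diagonal such that $\Sigma=\Sigma_0+D$ is positive definite. If $p$ has positive components and $p^T\Sigma p=1$, then
\[
\tr\big\{\Sigma[J]^{-1}B(p)[J]\big\}>0\quad\text{for every nonempty }J\subset\{1,\dots,d\}.
\]
\end{proposition}

\section{Consequences for the dependence axioms and for testing}
\label{sec.axioms}

The case $\Sigma_0=\Id$ gives a counterpart of Pitt's theorem for Kendall plots.

\begin{corollary}\label{cor.Pitt}
Let $X\sim\CN_d(0,\Sigma)$, where $\Sigma\ne\Id$ is a correlation matrix.
\begin{enumerate}
\item[\rm(a)] $\Sigma\ge0$ if and only if the Kendall function of every subvector of $X$ is at most that of an independent vector of the same dimension.
\item[\rm(b)] If $\Sigma\ge0$, then $K_\Sigma<K_\vP$ on $(0,1)$ and $\AUK(\Sigma)<1/2$.
\item[\rm(c)] If $\diag(s)\Sigma\diag(s)\ge0$ for some $s\in\{-1,1\}^d$, then $X\in\mathcal X_2^d$ and $I>0$.
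\end{enumerate}
\end{corollary}

The AUK test of total independence is consistent against alternatives with $\AUK\ne1/2$ \citep[Sec.~7]{AMV2020}. By (b), these include all dependent Gaussian copulas with nonnegative correlations.

\begin{corollary}\label{cor.axiom}
\begin{enumerate}
\item[\rm(a)] For every bounded, strictly increasing $f$, the functional $\E f\{F(X)\}$ satisfies Axiom $A_7^*$. In particular, $1-\AUK$ does.
\item[\rm(b)] For every correlation matrix $\Sigma=(\rho_{ij})\ge0$ there is a unique $\rho^*\in[0,1]$ such that $\AUK(\Sigma)=\AUK\{\Sigma_d(\rho^*)\}$. It satisfies $\rho^*\ge\min_{i<j}\rho_{ij}$. If $\Sigma\in\CM^d$, then also $\rho^*\le\max_{i<j}\rho_{ij}$.
\item[\rm(c)] In the setting of Theorem~\ref{thm.main}, the expected number of Pareto optimal points in a sample of size $n\ge2$ from $\CN_d(0,\Sigma_\theta)$ is strictly decreasing in $\theta$.
\end{enumerate}
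\end{corollary}

\begin{remark}
Parts (a) and (b) concern the unreflected plot. They show that its area can be standardized to the correlation scale in every dimension, for normal vectors with nonnegative correlations. We do not claim Axiom $A_7^*$ for the index $I$, which combines all $2^d$ reflections.
\end{remark}

\section{The index of an equicorrelated normal vector}
\label{sec.index}

Let $I_d(\rho)$ be the index \eqref{eq.I} of $\CN_d(0,\Sigma_d(\rho))$. \citet[Remark~4.1]{AMV2020} conjecture that $I_d$ is increasing on $[0,1]$ for every $d$. Theorem~\ref{thm.main} deals with the two terms of \eqref{eq.I} in which all signs agree. The other reflections have correlations of both signs, and we treat them by balancing the terms against one another.

\begin{theorem}\label{thm.index}
\begin{enumerate}
\item[\rm(a)] There is an integer $d_0$ such that $I_d$ is strictly increasing on $[0,1]$ for every $d\ge d_0$.
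\item[\rm(b)] For every fixed $\rho\in(0,1)$, $I_d(\rho)\sim(4\pi d)^{-1/2}\ln d$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

By (a), the map that standardizes the index exists for $d\ge d_0$. By (b), this map is very steep in high dimension, since $I_d(0.01)$ and $I_d(0.99)$ both tend to zero and their ratio tends to one.

\section{Concluding Remarks and Discussion}
\label{sec.Discussion}

Starting from any MTP$_2$ normal law, an increase of the correlations lowers the entire Kendall function. This justifies, for such laws, the usual reading of the Kendall plot and of its area as summaries of positive dependence. Examples~\ref{exm.assoc} and~\ref{exm.fail} show that the result follows neither from association nor from the entrywise order of the correlations alone.

Two questions remain open. We have not proved the conjecture on $I_d$ for $d<d_0$, and our argument gives no usable value of $d_0$. We also do not know whether the comparison holds along every path on which the correlations increase and all principal minors decrease. That would cover two subvectors with arbitrary internal correlations and nonnegative cross-correlations.

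\appendix

\section{Useful results}
\label{app:results}

We use the following standard facts. In (F1) and (F2), $\Sigma$ is positive definite and $X\sim\CN_d(0,\Sigma)$ has density $\varphi_\Sigma$.
\begin{itemize}
\item[(F1)] For symmetric $D$, $\partial_\varepsilon\varphi_{\Sigma+\varepsilon D}|_{\varepsilon=0}=\frac12\tr(D\nabla^2\varphi_\Sigma)$ \citep{Plackett1954}. The same identity holds for $F_\Sigma$.
\item[(F2)] For smooth $h$ with a gradient of polynomial growth, $\E\{Xh(X)\}=\Sigma\,\E\nabla h(X)$ and $\Var h(X)\le\E(\nabla h^T\Sigma\nabla h)$.
\item[(F3)] Marginals and convolutions of log-concave functions are log-concave \citep{Prekopa1973}.
\item[(F4)] A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse \citep[Ch.~6]{BP1994}.
\item[(F5)] The law of $T_\Sigma$ is weakly continuous in $\Sigma$ on the set of all correlation matrices \citep[Theorem~C.2]{AMV2020}.
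\end{itemize}

\begin{lemma}\label{lem.basic}
If $\Sigma$ is positive definite, then $0\preceq H\preceq\Sigma^{-1}$,
\begin{equation}\label{eq.scale}
\tr\{\Sigma H(x)\}=\lambda(x)^T\Sigma\lambda(x)+x^T\lambda(x)>0,
\end{equation}
and $\Var(\ln T_\Sigma)\le2d$.
\end{lemma}

\begin{proof}
Differentiating $F_\Sigma(x)=\int_{y\ge0}\varphi_\Sigma(x-y)\ud y$ gives
\[
\Sigma\lambda=-\E(X\mid X\le x),\qquad H=\Sigma^{-1}-\Sigma^{-1}\Cov(X\mid X\le x)\Sigma^{-1}.
\]
So $H\preceq\Sigma^{-1}$, while $H\succeq0$ by (F3). Differentiating $F_{c\Sigma}(\sqrt c\,x)=F_\Sigma(x)$ at $c=1$ and using (F1) gives the equality in \eqref{eq.scale}. Its right side is $\lambda^T\{x-\E(X\mid X\le x)\}>0$. Finally, (F2) gives $\E(X^T\lambda)=-\E\tr(\Sigma H)$, whence
$\Var\ell(X)\le\E(\lambda^T\Sigma\lambda)=2\E\tr(\Sigma H)\le2d$.
\end{proof}

The next lemma combines two known devices. The first is the Laplace transform argument of \citet{Royen2014,Royen2015}. The second is the passage to the sum and the difference of two independent copies, familiar from Gaussian extremal problems \citep[e.g.][]{Lieb1990}. For other non-symmetric forms of Royen's inequality see \citet{NT2025}.

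\begin{lemma}\label{lem.Royen}
Let $\Sigma$ be positive definite and $B$ symmetric, with $\tr(\Sigma[J]^{-1}B[J])>0$ for every nonempty $J$. Then $\tr\{BH(x)\}>0$ for all $x\in\RR^d$.
\end{lemma}

\begin{proof}
Put $m_J(\varepsilon)\doteq\det(\Sigma+\varepsilon B)[J]$. By hypothesis, there is $\varepsilon_0>0$ such that on $[0,\varepsilon_0]$ the matrix $\Sigma+\varepsilon B$ is positive definite and all $m_J'$ are positive. Let $X^{(1)},\dots,X^{(k)}$ be independent $\CN_d(0,\Sigma+\varepsilon B)$ vectors, and let $\pi_{k,\varepsilon}$ be the law of $\big(\frac12\sum_{l\le k}(X_i^{(l)})^2\big)_{i\le d}$. Its Laplace transform at $z>0$ is $P_\varepsilon(z)^{-k/2}$, where
\[
P_\varepsilon(z)\doteq\det\{\Id+\diag(z)(\Sigma+\varepsilon B)\}=1+\sum_{J\ne\emptyset}m_J(\varepsilon)\prod_{i\in J}z_i.
\]
The cdf $G_\varepsilon$ of $\pi_{1,\varepsilon}$ has Laplace transform $P_\varepsilon^{-1/2}\prod_iz_i^{-1}$. Therefore $G_0-G_\varepsilon$ has Laplace transform
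\[
\frac12\int_0^\varepsilon\sum_{J\ne\emptyset}m_J'(\eta)\,P_\eta(z)^{-3/2}\prod_{i\notin J}z_i^{-1}\ud\eta.
\]
Here $P_\eta^{-3/2}\prod_{i\notin J}z_i^{-1}$ is the transform of a nonnegative measure, namely the convolution of $\pi_{3,\eta}$ with Lebesgue measure on the face $\{y\ge0\colon y[J]=0\}$. By uniqueness of Laplace transforms and continuity, $G_\varepsilon\le G_0$ everywhere. Thus the $\CN_d(0,\Sigma+\varepsilon B)$-probability of every centred rectangle has a nonpositive derivative at $\varepsilon=0$. By (F1), for $V\sim\CN_d(0,\Sigma)$ and all $a\in\RR^d$,
\begin{equation}\label{eq.box}
\tr(B\nabla_y^2)\,\Pr(|V_i-y_i|\le a_i\text{ for all }i)\big|_{y=0}\le0.
\end{equation}

Now let $X,X'$ be independent $\CN_d(0,\Sigma)$ vectors. So are $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$, and
\[
F_\Sigma(x+y/\sqrt2)\,F_\Sigma(x-y/\sqrt2)=\Pr\big(|V_i-y_i|\le\sqrt2\,x_i-U_i\text{ for all }i\big).
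\]
The Hessian of the left side at $y=0$ is $-F_\Sigma(x)^2H(x)$. On the right side, condition on $U$ and apply \eqref{eq.box}; the derivatives in $y$ are bounded uniformly in $U$. This gives $\tr\{BH(x)\}\ge0$.

For small $\delta>0$, the matrix $B-\delta\Sigma$ also satisfies the hypothesis. Hence $\tr(BH)\ge\delta\tr(\Sigma H)$, which is positive by \eqref{eq.scale}.
\end{proof}

\section{Proofs of the results of Sections \ref{sec.extension} and \ref{sec.axioms}}
\label{app:proofs}

\begin{proof}[Proof of Equation \eqref{eq.tail}]
Put $v=-\Sigma^{-1}x$ and $R(x)=(x^T\Sigma^{-1}x)^{1/2}$. Since $\varphi_\Sigma(x-y)\le\varphi_\Sigma(x)e^{-v^Ty}$, we have $F_\Sigma(x)\le\varphi_\Sigma(x)/(v_1v_2v_3)$ when all $v_i>0$, a bound due to \citet{Savage1962}. For small $\delta>0$, the event that $X$ lies in the cone $\{\min_iv_i\ge\delta R\}$ has positive probability and is independent of $R(X)$. In this cone, $R\ge\varrho$ implies $F_\Sigma\le t$, where $t\doteq C\varrho^{-3}e^{-\varrho^2/2}$. As $R(X)^2\sim\chi_3^2$, we get $K_\Sigma(t)\ge c\varrho e^{-\varrho^2/2}=c't\varrho^4$. Here $C,c,c'$ are positive constants, and $\varrho^2\sim2\ln(1/t)$ as $\varrho\to\infty$.
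\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.derivative}]
Where $g'(\ell)$ or $g''(\ell)$ is nonzero, $F_\Sigma$ is bounded away from zero, so $\lambda$ and $H$ are bounded. This holds locally uniformly in $\Sigma$ and justifies the operations below. By (F1), the derivative of $\ln F_{\Sigma+\varepsilon D}$ at $\varepsilon=0$ is $\frac12\{\lambda^TD\lambda-\tr(DH)\}$. After two integrations by parts, the derivative of the density contributes $\frac12\E\{g''\lambda^TD\lambda-g'\tr(DH)\}$. The derivative in the proposition is therefore
\begin{equation}\label{eq.raw}
\E\big\{\tfrac12(g'+g'')\lambda^TD\lambda-g'\tr(DH)\big\}.
\end{equation}

Put $N=\lambda^T\Sigma\lambda$ and $\kappa=\lambda^TD\lambda/N=p^TDp$, so that $\nabla\kappa=-2H(D-\kappa\Sigma)\lambda/N$. The vector field $w=g'(\ell)\kappa\lambda$ is smooth and bounded, with bounded first derivatives. By (F2),
\[
\E(X^Tw)=\sum_{i,j}\Sigma_{ij}\,\E\,\partial_jw_i
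=\E\big\{g''\kappa N-2g'p^T\Sigma H(D-\kappa\Sigma)p-g'\kappa\tr(\Sigma H)\big\}.
\]
On the other hand, \eqref{eq.scale} gives $X^Tw=g'\kappa\{\tr(\Sigma H)-N\}$. Equating the two expectations,
\[
\tfrac12\E\{(g'+g'')\lambda^TD\lambda\}=\E\big[g'\{\kappa\tr(\Sigma H)+p^T\Sigma H(D-\kappa\Sigma)p\}\big].
\]
Insert this in \eqref{eq.raw} and compare with \eqref{eq.B}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.matrix}]
Fix $J$, and let $J'$ be its complement. Put
\[
A=\Sigma_0[J],\quad C=D[J],\quad S=A+C,\quad a=(\Sigma p)[J],\quad b=(Dp)[J]\ge0,\quad\kappa=p^TDp>0.
\]
By \eqref{eq.B},
\begin{equation}\label{eq.three}
\tr\{S^{-1}B(p)[J]\}=\kappa(|J|-a^TS^{-1}a)-\tr(S^{-1}C)+a^TS^{-1}b.
\end{equation}

For $X\sim\CN_d(0,\Sigma)$, the number $a^TS^{-1}a$ is the variance of $\E(p^TX\mid X[J])$. It is at most $p^T\Sigma p=1$, and it is less than $1$ if $J'\ne\emptyset$, because $p$ has no zero component. If $J'=\emptyset$, then $|J|\ge2$. So the first term in \eqref{eq.three} is positive.

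Let $Q=\Sigma_0^{-1}$. Block inversion gives
\[
A^{-1}=Q[J]-Q[J,J']\,Q[J']^{-1}Q[J',J],\qquad A^{-1}\Sigma_0[J,J']=-Q[J,J']\,Q[J']^{-1}.
\]
By (F4), the first matrix has nonpositive off-diagonal entries and the second is nonnegative. Since $C\ge0$ has zero diagonal, it follows that
\begin{equation}\label{eq.signs}
\tr(A^{-1}C)\le0\qquad\text{and}\qquad\mu\doteq A^{-1}(\Sigma_0p)[J]\ge0.
\end{equation}
The variance argument above, applied to $\Sigma_0$, gives $\mu^TA\mu\le p^T\Sigma_0p\le1$.

Set $\tau\doteq\tr(A^{-1}CS^{-1}C)\ge0$. From $S^{-1}=A^{-1}-A^{-1}CS^{-1}$ and \eqref{eq.signs},
\[
-\tr(S^{-1}C)=\tau-\tr(A^{-1}C)\ge\tau.
\]
For the third term, write $a=A\mu+b=S\mu-C\mu+b$ and complete the square:
\[
a^TS^{-1}b=\mu^Tb+(b-\tfrac12C\mu)^TS^{-1}(b-\tfrac12C\mu)-\tfrac14\mu^TCS^{-1}C\mu.
\]
The first two summands are nonnegative. The largest eigenvalue of the positive semidefinite matrix $A^{-1/2}CS^{-1}CA^{-1/2}$ is at most its trace $\tau$, so $\mu^TCS^{-1}C\mu\le\tau\,\mu^TA\mu\le\tau$. The last two terms of \eqref{eq.three} thus add up to at least $3\tau/4\ge0$.
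\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
For $0<\theta<1$, take $\Sigma=\Sigma_\theta$, which is positive definite, and $D=\theta(\Sigma_1-\Sigma_0)$. Fix $x$. By Proposition~\ref{prop.matrix}, the matrix $B\{p(x)\}$ satisfies the hypothesis of Lemma~\ref{lem.Royen}. Hence
\[
h_\theta(x)\doteq\theta^{-1}\tr[B\{p(x)\}H(x)]>0,
\]
and $h_\theta(x)$ is continuous in $(\theta,x)$. For $0<\theta_1<\theta_2<1$, Proposition~\ref{prop.derivative} gives
\begin{equation}\label{eq.integrated}
\E g(\ln T_{\Sigma_{\theta_2}})-\E g(\ln T_{\Sigma_{\theta_1}})
=\int_{\theta_1}^{\theta_2}\!\int_{\RR^d}g'(\ell)\,h_\theta\,\varphi_{\Sigma_\theta}\ud x\ud\theta.
\end{equation}

Write $x=(y_1+r,\dots,y_{d-1}+r,r)$. For fixed $y$, the function $\ell$ increases in $r$ from $-\infty$ to $0$, with derivative $\sum_i\lambda_i>0$. In particular, $K_\Sigma$ is continuous whenever $\Sigma$ is nonsingular. Let $g$ run through smooth cdfs whose densities have supports shrinking to $\{\ln t\}$. The left side of \eqref{eq.integrated} tends to $K_{\Sigma_{\theta_1}}(t)-K_{\Sigma_{\theta_2}}(t)$. For each $(\theta,y)$, the integral over $r$ tends to the value of $h_\theta\varphi_{\Sigma_\theta}/\sum_i\lambda_i$ at the point where $\ell=\ln t$, which is positive. By Fatou's lemma, $K_{\Sigma_{\theta_1}}(t)>K_{\Sigma_{\theta_2}}(t)$.

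It remains to include the end points. By (F5), $K_{\Sigma_\theta}(t)\to K_{\Sigma_0}(t)$ as $\theta\downarrow0$. For $t<t'<1$, (F5) also gives
\[
K_{\Sigma_1}(t)\le\Pr(T_{\Sigma_1}<t')\le\liminf_{\theta\uparrow1}K_{\Sigma_\theta}(t')\le K_{\Sigma_{\theta_2}}(t').
\]
Letting $t'\downarrow t$ yields $K_{\Sigma_1}(t)\le K_{\Sigma_{\theta_2}}(t)<K_{\Sigma_{\theta_1}}(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.Pitt}]
Theorem~\ref{thm.main} with $\Sigma_0=\Id$ gives (b) and the direct part of (a). Conversely, a pair with correlation $\rho<0$ has $\E T=1/4+\arcsin(\rho)/(2\pi)<1/4$, so its Kendall function exceeds $t-t\ln t$ somewhere. For (c), apply (b) to the reflections $s$ and $-s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.axiom}]
Part (a) is immediate from Theorem~\ref{thm.main}. By (a) and (F5), $\AUK\{\Sigma_d(\rho)\}$ decreases strictly and continuously from $1/2$ to $2^{-d}$ on $[0,1]$. For $\Sigma\ge0$ we have $t\le K_\Sigma(t)\le K_\vP(t)$, where the first inequality holds because $T_\Sigma\le\Phi(X_1)$. So $\AUK(\Sigma)\in[2^{-d},1/2]$, and $\rho^*$ is well defined. The two bounds in (b) follow by comparing $\Sigma$ with $\Sigma_d(\min\rho_{ij})$ and with $\Sigma_d(\max\rho_{ij})$; the case $\min\rho_{ij}=1$ is trivial. The expected number in (c) is $n\E(1-T_{\Sigma_\theta})^{n-1}$.
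\end{proof}

\section{Proof of Theorem \ref{thm.index}}
\label{app:index}

In this appendix $d$ is large, and $c,C$ denote positive absolute constants that may change from line to line. Let $Z_1,\dots,Z_d,W$ be independent standard normal variables, and let $\omega\doteq\{\rho/(1-\rho)\}^{1/2}$. The vector $\diag(s)X$ is distributed as a multiple of $(Z_i+s_i\omega W)_{i\le d}$. Its Kendall function is therefore the cdf of
\begin{equation}\label{eq.Ts}
T_s=\frac1\omega\int\phi(W-y/\omega)L(y)\ud y,\qquad L(y)\doteq\prod_{i=1}^d\Phi(Z_i+s_iy).
\end{equation}
Let $g(z)\doteq K_\vP(e^z)=\Pr(\varGamma\ge-z)$, where $\varGamma\sim\mathrm{Erlang}(d,1)$ is independent of the other variables. Then $g'(z)=e^z|z|^{d-1}/(d-1)!$ for $z<0$. By Stirling's formula,
\begin{equation}\label{eq.Stirling}
\sqrt d\,g'(-d+z\sqrt d)\to\phi(z)\ \text{ uniformly in }z,\qquad\sup|g''|\le C/d.
\end{equation}

Put $b_s\doteq1-\AUK_s=\E g(\ln T_s)$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and the norm in $L^2$ of the uniform distribution on $\{-1,1\}^d$. Then $I_d=2^{d/2}c_d\|b-1/2\|$, and $2^{d/2}c_d\to2$. By (F5), $I_d$ is continuous on $[0,1]$. For (a) it thus suffices to show that
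\begin{equation}\label{eq.goal}
(b-1/2,\ \partial_\rho b)>0,\qquad0<\rho<1.
\end{equation}

The function $\zeta\doteq\phi/\Phi$ satisfies $\zeta(z)\ge-z$ and $-1<\zeta'<0$, and $\zeta'$ is uniformly continuous. Let $\alpha\doteq\E\zeta(Z_1)$ and $\beta\doteq-\E\zeta'(Z_1)$. From $\zeta'=-z\zeta-\zeta^2$ and (F2) we get $\E\zeta(Z_1)^2=2\beta$. Define
\[
x\doteq d\omega^2,\qquad u\doteq\ln(1+\beta x),\qquad M\doteq d^{-1/2}\sum_is_i.
\]
Steps 1--3 treat the range $u\le18\sqrt d$, and Steps 4 and 5 the range $u\ge18\sqrt d$.

\medskip\noindent\emph{Step 1: a formula for the derivative, and a bound.}
Let
\[
\Lambda(y)\doteq\ln\frac{L(y/\sqrt d)}{L(0)},\qquad
G\doteq\Lambda'(0)=d^{-1/2}\sum_is_i\zeta(Z_i),\qquad
v(y)\doteq\ln\int\phi(\eta)e^{\Lambda(y+\sqrt x\eta)}\ud\eta.
\]
Then $-1\le\Lambda''\le0$ and $\ln T_s=\ln L(0)+v(\sqrt xW)$. Applying the heat equation to $e^v$ and to the law of $\sqrt xW$, we find
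\begin{equation}\label{eq.db}
\partial_ub_s=\frac{e^u}{\beta}\,\E\big\{g'(\ln T_s)(v''+\tfrac12v'^2)+\tfrac12g''(\ln T_s)v'^2\big\},
\end{equation}
where $v'$ and $v''$ are evaluated at $\sqrt xW$.

The function $\psi(y)=e^{\Lambda(y)+y^2/2}$ is log-convex with $\psi(0)=1$, and
\[
e^{v(y)}=(1+x)^{-1/2}e^{-y^2/\{2(1+x)\}}\int\phi(\eta)\,\psi\Big(\frac y{1+x}+\sqrt{\frac x{1+x}}\,\eta\Big)\ud\eta.
\]
The last integral is log-convex in $y$. Together with (F3) and Jensen's inequality, this gives $-(1+x)^{-1}\le v''\le0$ and $v(0)\ge-\frac12\ln(1+x)$. Consequently
\[
(1+x)v'(\sqrt xW)^2\le2W^2+2Y,\qquad\text{where }Y\doteq(1+x)v'(0)^2.
\]
Moreover $v(0)+Y/2\le\sup v\le-\ln L(0)$, so that
\begin{equation}\label{eq.crude}
Y\le-2\ln L(0)+\ln(1+x).
\end{equation}

We need a better bound on an event of high probability. Let $c_0=\frac12\min_{[-2,2]}|\zeta'|$. Let $\Omega$ be the event that at least half of the $Z_i$ lie in $[-1,1]$ and $|G|\le c_0\sqrt d/2$. The variable $G-\alpha M$ is a centred $1$-Lipschitz function of $Z$, so it has Gaussian tails. Hence $\Pr(\Omega^c)\le e^{-cd}$ whenever $|M|\le d^{1/3}$.

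On $\Omega$ we have $\Lambda''\le-c_0$ on $[-\sqrt d,\sqrt d]$. So $\Lambda$ attains its maximum at a point $y_0$ with $|y_0|\le|G|/c_0$, and $\Lambda(y_0)\le G^2/(2c_0)$. By concavity,
\[
-\tfrac12(y-y_0)^2\le\Lambda(y)-\Lambda(y_0)\le-\tfrac12c_0(|y-y_0|-1),\qquad y\in\RR.
\]
Therefore, on $\Omega$,
\begin{equation}\label{eq.Omega}
\ln\int e^\Lambda\le C(1+G^2),\qquad\int|y|e^{\Lambda}\le C(1+|G|)\int e^\Lambda.
\end{equation}
Under the density proportional to $e^{\Lambda(y)-y^2/(2x)}$, the mean of $\Lambda'(y)$ and the mean of $y/x$ both equal $v'(0)$. The factor $e^{-y^2/(2x)}$ can only lower the mean of $|y|$, and $|\Lambda'(y)|\le|G|+|y|$. Hence $(1+x)|v'(0)|\le C(1+|G|)$, and so $Y\le C(1+G^2)$, on $\Omega$.

Use \eqref{eq.crude} off $\Omega$, and also when $|M|>d^{1/3}$. Since $-\ln L(0)\sim\mathrm{Erlang}(d,1)$, we obtain $(\E Y^2)^{1/2}\le C(1+|M|^3)$ for all $s$ and all $u\le18\sqrt d$. In view of \eqref{eq.Stirling}, the integrand in \eqref{eq.db}, multiplied by $e^u\sqrt d$, has $L^2$ norm at most $C(1+|M|^3)$.

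\medskip\noindent\emph{Step 2: the limit of the derivative.}
We claim that
\begin{equation}\label{eq.limit}
\sup_{0<u\le18\sqrt d}\big\|\sqrt d\,\partial_ub-f_u\big\|\to0,\qquad
f_u(s)\doteq\frac{e^{-u^2/(16d)}}{4\sqrt\pi}\Big\{\frac{\alpha^2}\beta e^{-u}(M^2-1)-(1-e^{-u})\Big\}.
\end{equation}
Under uniform $s$, all moments of $M$ are bounded in $d$. By Step 1 and a subsequence argument, it suffices to prove $\sqrt d\,\partial_ub_s-f_u(s)\to0$ along sequences on which $M\to M_0\in\RR$, $u/\sqrt d\to a$ and $x\to x_0\in[0,\infty]$.

Along such a sequence, the central limit theorem shows that $(\{\ln L(0)+d\}/\sqrt d,\,G,\,W)$ converges in law to a triple $(N_0,G_0,W)$ of independent variables, with $N_0\sim\CN(0,1)$ and $G_0\sim\CN(\alpha M_0,2\beta-\alpha^2)$. Also, $\Lambda''(y)=d^{-1}\sum_i\zeta'(Z_i+s_iy/\sqrt d)\to-\beta$ locally uniformly, in probability. By Skorokhod's representation we may take these convergences to be almost sure. Then $\Lambda(y)\to G_0y-\beta y^2/2$ locally uniformly with two derivatives. By concavity, $\Lambda(y)+|y|$ is eventually bounded above, uniformly in $y$ and $d$.

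Dominated convergence now allows us to replace $\Lambda$ by its limit. If $x_0<\infty$, use the integral that defines $v$. If $x_0=\infty$, use $e^{v(y)}=x^{-1/2}\int\phi\{(y-z)/\sqrt x\}e^{\Lambda(z)}\ud z$. In both cases, at the point $\sqrt xW$,
\[
v=-u/2+O(1),\qquad e^uv''\to-\beta,\qquad e^{u/2}v'-e^{-u/2}(G_0-\beta\sqrt xW)\to0.
\]
By \eqref{eq.Stirling}, $\sqrt d\,g'(\ln T_s)\to\phi(N_0-a/2)$, whose mean is $e^{-a^2/16}/(2\sqrt\pi)$, and $\sqrt d\,g''\to0$. Step 1 supplies uniform integrability, so \eqref{eq.db} gives
\[
\sqrt d\,\partial_ub_s=\frac{e^{-a^2/16}}{2\beta\sqrt\pi}\Big[-\beta+\tfrac12e^{-u}\{2\beta+\alpha^2(M_0^2-1)+\beta^2x\}\Big]+o(1).
\]
Since $\beta x=e^u-1$, this is $f_u(s)+o(1)$.

\medskip\noindent\emph{Step 3: conclusion for $u\le18\sqrt d$, and part (b).}
The variable $M^2-1$ has mean $0$ and variance $2(1-1/d)$. Therefore, for $0\le u'\le u\le18\sqrt d$,
\[
(f_{u'},f_u)\ge c\{e^{-u-u'}+(1-e^{-u})(1-e^{-u'})\}.
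\]
The right side is nonnegative, and it is bounded away from zero for $u/2\le u'\le u$. At $u=0$ we have $b=1/2$. So \eqref{eq.limit} gives
\[
d\,(b-1/2,\ \partial_ub)=\int_0^u\{(f_{u'},f_u)+o(1)\}\ud u'\ge u\{c-o(1)\},
\]
uniformly in $u$. This proves \eqref{eq.goal} in this range.

For fixed $\rho\in(0,1)$ we have $u=\ln d+O(1)$. Integrating \eqref{eq.limit} gives $\sqrt d\,\|b-1/2\|\sim u/(4\sqrt\pi)$, which is (b).

\medskip\noindent\emph{Step 4: the derivative for $u\ge18\sqrt d$.}
Now $\omega\ge e^{8\sqrt d}$. The law of $T_s$ depends only on the number $k$ of plus signs, and it is unchanged by $k\mapsto d-k$. We index by $k$. The terms $k=0$ and $k=d$ of \eqref{eq.goal} are nonnegative by Theorem~\ref{thm.main}, so let $1\le k\le d-1$.

Put $R\doteq1+\sqrt{2\ln d}+\max_i|Z_i|+|W|$. Let $\langle\cdot\rangle$ denote the mean under the density proportional to the integrand in \eqref{eq.Ts}. For $y\ge R$, the logarithmic derivative of this integrand is at most $R-y$. Indeed, the plus signs contribute at most $d\zeta(\sqrt{2\ln d})<1$, the minus signs at most $\max_i|Z_i|-y$, and the factor $\phi$ at most $|W|$. The mirror bound holds for $y\le-R$. Hence
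\begin{equation}\label{eq.R}
\langle y^2\rangle\le CR^2,\qquad e^{-CdR^2}\le\omega T_k\le CR,
\end{equation}
where the lower bound comes from integrating over $|y|\le1$. It follows that
\[
\omega\,\partial_\omega\ln T_k=-1+\langle(y/\omega)(y/\omega-W)\rangle=-1+O(R^2/\omega).
\]

Let $q_k\doteq\E g'(\ln T_k)$. By \eqref{eq.R}, the ratio
\[
g'(\ln T_k)/g'(-\ln\omega)=\omega T_k\,(|\ln T_k|/\ln\omega)^{d-1}
\]
is always at most $(CdR^2)^d$. It is at least $\exp(-Cd^{3/2})$ on the event $\{R\le d^{1/4}\}$, whose probability tends to one. Since $\E\{(CdR^2)^{d+1};R>d\}\le e^{-cd^2}$, we get $\E\{g'(\ln T_k)R^2\}\le(d^2+1)q_k$. Thus
\begin{equation}\label{eq.q}
\omega\,\partial_\omega b_k=-\{1+o(1)\}q_k,
\end{equation}
uniformly in $1\le k\le d-1$ and $u\ge18\sqrt d$.

\medskip\noindent\emph{Step 5: balancing the terms for $u\ge18\sqrt d$.}
Let $\nu_k\doteq d+\E\ln T_k$. By Lemma~\ref{lem.basic}, $\Var(\ln T_k)\le2d$, so
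\begin{equation}\label{eq.Cheb}
\Pr\big(|\ln T_k+d-\nu_k|\le2\sqrt d\big)\ge1/2.
\end{equation}
We record four facts.
\begin{enumerate}
\item[(i)] If $\nu_k\le-4\sqrt d$, then $b_k=\Pr(\ln T_k+\varGamma\ge0)\le3/16$, by Chebyshev's inequality.

\item[(ii)] We always have $q_k\le Cd^{-1/2}$. If $|\nu_k|\le5\sqrt d$, then $q_k\ge cd^{-1/2}$. Both follow from \eqref{eq.Stirling} and \eqref{eq.Cheb}.

\item[(iii)] For $1\le k\le d-2$, we have $|\nu_{k+1}-\nu_k|\le C\ln d$. To see this, take two sign vectors that differ only in the last coordinate. Let $T'$ and $\langle\cdot\rangle'$ refer to the first $d-1$ coordinates, which contain both signs. The two variables \eqref{eq.Ts} equal $T'\langle\Phi(Z_d\pm y)\rangle'$. By Jensen's inequality and \eqref{eq.R}, $-CR^2\le\ln\langle\Phi(Z_d\pm y)\rangle'\le0$. Finally, $\E R^2\le C\ln d$.

\item[(iv)] If $|k-d/2|\le d^{2/3}$, then $\nu_k\le-4\sqrt d$. Indeed, \eqref{eq.Omega} does not involve $x$, and it gives $\ln T_k\le\ln L(0)-u/2+C(1+G^2)$ on $\Omega$. Here $|M|\le2d^{1/6}$. So, with probability greater than $1/2$, the event $\Omega$ occurs, $C(1+G^2)\le\sqrt d$ and $\ln L(0)\le-d+2\sqrt d$. In that case $\ln T_k+d\le-6\sqrt d$. Now use \eqref{eq.Cheb}.
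\end{enumerate}

Put $t_k\doteq\binom dk(b_k-1/2)\,\omega\,\partial_\omega b_k$, so that $t_k=t_{d-k}$. It remains to show that $\sum_{k=1}^{d-1}t_k>0$. Let $k^*$ be the least $k\in[d/2,d-1]$ with $\nu_k>-4\sqrt d$. If there is no such $k$, all the terms are positive by (i) and \eqref{eq.q}.

Otherwise, $t_k>0$ for $d/2\le k<k^*$, and $k^*>d/2+d^{2/3}$ by (iv). Let $k'=k^*-\lceil d^{2/5}\rceil$. By (iii), $-5\sqrt d\le\nu_{k'}\le-4\sqrt d$. Then (i), (ii) and \eqref{eq.q} give
\[
t_{k'}\ge cd^{-1/2}\binom d{k'},\qquad\sum_{k=k^*}^{d-1}|t_k|\le Cd^{1/2}\binom d{k^*}.
\]
For $k\ge k'$ we have $\binom dk/\binom d{k+1}=(k+1)/(d-k)\ge1+d^{-1/3}$. Hence $\binom d{k'}/\binom d{k^*}\ge\exp(d^{1/15}/2)$, and $t_{k'}$ exceeds the second sum for large $d$. By symmetry the same holds for $k\le d/2$. This proves \eqref{eq.goal} for $u\ge18\sqrt d$, and with Step 3 it proves (a).\qed

\end{document}
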